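\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rl}{\mathcal{R}_\lambda}
\newcommand{\Rh}{\widehat{\mathcal{R}}_\lambda}
\newcommand{\QE}{Q_{\mathbb{E}}}

\begin{document}

\title{Strong Convexity in Mean-Semideviation Stochastic Programs\\
beyond the Coherent Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much weight can be put on the upper semideviation of a linear
recourse function before convexity is lost. The classical bound $1$ can be
exceeded whenever the right-hand side has a density. For Gaussian distributions
strong convexity persists up to and including the weight $2$, and for log-concave
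distributions up to $e/(e-1)$. For the uniform distribution on a convex body the
critical weight depends only on the dimension. We obtain the sharp constants for
semideviations of every order and show that minimization is NP-hard above the
critical weight.
\end{abstract}

\section{Introduction}\label{SecIntro}

Mean-risk models rank a random cost $Y$ by its expectation plus a multiple of a
deviation measure. For the upper semideviation of order $p\in[1,\infty)$ this gives
\begin{equation}\label{risk}
\Rl(Y):=\E Y+\lambda\,\|(Y-\E Y)_+\|_p,\qquad \lambda\ge 0 .
\end{equation}
For $\lambda\le1$ the functional $\Rl$ is coherent, and its monotonicity makes the
objective of a two-stage linear program convex \cite{Ahmed,SDR}. For $\lambda>1$ it
is not monotone, and such weights are commonly excluded.

Strong convexity of the expected recourse function is due to Schultz
\cite{Schultz}. Claus, Schultz and Sp\"urkel \cite{CSS} extended it to the expected
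excess and to \eqref{risk} with $p=\lambda=1$. Later work treats distortion risk
measures and improved moduli \cite{CS1,CS2}. The result of \cite{CSS} says that some
curvature is still left at the last coherent weight. This suggests the question of the
present paper: \emph{at which weight is the curvature used up?}

One might expect the answer to approach $1$ for unfavorable recourse data, or as the
dimension grows. We show that each distribution $\mu$ with a density and finite $p$-th
moments has a critical weight $\Lambda_p(\mu)>1$. Up to this weight all two-stage linear
programs with right-hand side driven by $\mu$ are convex. Above it some are nonconvex,
and minimization is NP-hard. For Gaussian distributions, $\Lambda_1=2$ and
$\Lambda_2=\sqrt\pi$ in every dimension. For log-concave distributions the sharp lower
bounds are $e/(e-1)$ and $\sqrt{e(e-2)}$. Under the assumptions of \cite{Schultz},
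even strong convexity holds at these weights.

The closest earlier result on weights above $1$ that we know of is by Ogryczak and
Ruszczy\'nski \cite{OR}. They obtain consistency with stochastic dominance up to
$2$ for $p=1$ and up to $\sqrt2$ for $p=2$, provided that all \emph{outcomes} are
symmetrically distributed. Recourse costs are generally skewed, even for a Gaussian
right-hand side. We use the fact that convexity of the recourse function
skews them in the favorable direction. As a result $\Rl$ agrees, on all
recourse costs, with a monotone functional. Passing to a monotone minorant is a
known device \cite{FK}. It is used for the standard deviation with small weights in
\cite{BV,DN}.

Section~\ref{SecPrelim} introduces the models and the inequalities we need.
Section~\ref{SecMain} identifies the critical weight, computes it, and studies the
objective at and above it. Section~\ref{SecConclusion} draws consequences for
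stability and computation.

\section{Preliminaries}\label{SecPrelim}

\subsection{Mean-Semideviation Models with Linear Recourse}

The order $p\in[1,\infty)$ is fixed throughout, and $z$ is a random vector in $\R^s$
with distribution $\mu$. With the second-stage value function
$\varphi(t):=\min\{q^\top y\mid Wy=t,\ y\ge0\}$, the \emph{general model} is
\begin{equation}\label{general}
\min\big\{h^\top x+\Rl\big(\varphi(b+Cz-Tx)\big)\;\big|\;x\in X\big\},
\end{equation}
where all data other than $z$ are deterministic and of arbitrary matching dimensions.
The objective is affine along the kernel of $T$. As in \cite{CSS,Schultz}, we
therefore study strong convexity in the \emph{reduced model}
\[
Y_x:=\varphi(z-x),\qquad \QE(x):=\E Y_x,\qquad Q_\lambda(x):=\Rl(Y_x),\qquad x\in\R^s.
\]
For $p=\lambda=1$ the function $Q_\lambda$ is the function $Q_{D_+}$ of \cite{CSS}.

\subsection{Strong Convexity}

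A function $Q$ is strongly convex with modulus $\kappa>0$ on a convex set $V$ if
$Q-\frac\kappa2\|\cdot\|^2$ is convex on $V$. For continuous $Q$ it suffices to test
this at midpoints. Convexity is a local property. Hence, if $V$ is bounded and $Q$ is
strongly convex near each point of $\operatorname{cl}V$, a finite covering shows
that $Q$ is strongly convex on $V$. We write $B_\rho(x)$ for open Euclidean balls.

\subsection{Inequalities of Brunn--Minkowski Type}

A \emph{reference variable} is a real random variable $\xi\in L^p$ with values in
an open interval $J$ whose distribution function $H$ is continuous on $\R$ and
strictly increasing on $J$. We call $\mu$ \emph{$\xi$-concave} if
\begin{equation}\label{BM}
\mu(A_0)\ge H(u_0),\ \ \mu(A_1)\ge H(u_1)\quad\Longrightarrow\quad
\mu\big((1-\alpha)A_0+\alpha A_1\big)\ge H\big((1-\alpha)u_0+\alpha u_1\big)
\end{equation}
for all closed convex $A_0,A_1\subset\R^s$, all $u_0,u_1\in J$ and all
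$\alpha\in(0,1)$. Let $U$ be uniform on $(0,1)$. Classical theorems give \eqref{BM} in
three cases.
\begin{itemize}
\item[(G)] $\mu$ is a nondegenerate Gaussian distribution, $\xi$ is standard normal
and $J=\R$ (Ehrhard \cite{Ehrhard}).
\item[(L)] $\mu$ has a log-concave density, $\xi=\log U$, $J=(-\infty,0)$ and
$H(u)=e^u$ (Pr\'ekopa \cite{Prekopa}).
\item[(U)] $\mu$ is uniform on a convex body $K\subset\R^s$, $\xi=U^{1/s}$,
$J=(0,1)$ and $H(u)=u^s$ (the Brunn--Minkowski inequality for the sets $A_i\cap K$).
\end{itemize}

\section{Sharp Conditions for Convexity and Strong Convexity}\label{SecMain}

We start from the risk-neutral result, which needs A3 only for $p=1$.

\begin{thm}[{\cite[Theorem 2.2]{Schultz}}]\label{ThSchultz}
The function $\QE$ is strongly convex on $V$ under the following assumptions.
\begin{itemize}
\item[A1] The system $Wy=t$, $y\ge0$ is solvable for every $t$.
\item[A2] The system $W^\top d<q$ is solvable.
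\item[A3] $\E\|z\|^p<\infty$.
\item[A4] $\mu$ has a density which is at least $r$ almost everywhere on
$V+B_\rho(0)$, where $r,\rho>0$ and $V$ is nonempty, open and convex.
\end{itemize}
\end{thm}

Under A1 and A2 the set $M_D:=\{d\mid W^\top d\le q\}$ is a full-dimensional polytope,
and $\varphi(t)=\max_{d\in M_D}d^\top t$ by duality. Conversely, every description of
a full-dimensional polytope by nontrivial linear inequalities yields data satisfying
A1 and A2. We have $q\ge0$ exactly if $0\in M_D$. Assumption A4 forces $V$ to be bounded.

For $Y\in L^p$ and $t\in\R$ put
\[
N_Y(t):=\|(Y-t)_+\|_p,\qquad G_Y(t):=t+\lambda N_Y(t),
\]
so that $\Rl(Y)=G_Y(\E Y)$. In particular $\Rl$ is $(1+2\lambda)$-Lipschitz on $L^p$.
The function $N_Y$ is convex. Let $N_Y'$ denote its right derivative and set
$\beta(Y):=-N_Y'(\E Y)$. Then $\beta(Y)=0$ for constant $Y$, and otherwise
\begin{equation}\label{beta}
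\beta(Y)=\Prob(Y>\E Y)\quad\text{if }p=1,\qquad
\beta(Y)=\frac{\E\,(Y-\E Y)_+^{p-1}}{\|(Y-\E Y)_+\|_p^{p-1}}\quad\text{if }p>1.
\end{equation}
This number is unchanged by strictly increasing affine transformations of $Y$. We define the
\emph{critical weight}
\[
\Lambda_p(\mu):=\Big(\sup\big\{\beta(f(z))\;\big|\;f:\R^s\to\R\text{ convex},\
f(z)\in L^p\big\}\Big)^{-1}.
\]

\subsection{The critical weight of a distribution}

We compare $\Rl$ with
\begin{equation}\label{hull}
\Rh(Y):=\min_{t\ge\E Y}G_Y(t).
\end{equation}
The minimum exists because $G_Y(t)\ge t$. Without the constraint on $t$, and for
$\lambda>1$, this is the formula for the conditional value-at-risk and its
higher-moment versions \cite{Krokhmal,RU}.

\begin{lem}\label{LemHull}
Let $Y\in L^p$, $E_Y(\tau):=\E\max\{Y,\tau\}$ and $F_Y(\tau):=\Rl(\max\{Y,\tau\})$.
\begin{itemize}
\item[(i)] $\Rh$ is convex, nondecreasing and $(1+\lambda)$-Lipschitz on $L^p$.
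\item[(ii)] $\Rh(Y)=\Rl(Y)$ if and only if $\lambda\beta(Y)\le1$.
\item[(iii)] $F_Y=G_Y\circ E_Y$. If $\lambda\beta(Y)>1$, there are rational numbers
$\tau_0<\tau_1$ such that $F_Y$ is nonincreasing on $(-\infty,\tau_1]$ and
$F_Y(\tau_1)<F_Y(\tau_0)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The map $(Y,t)\mapsto G_Y(t)$ is sublinear and the constraint $t\ge\E Y$ defines a
convex cone, so $\Rh$ is sublinear. Increasing $Y$ increases $G_Y$ and shrinks the
feasible set in \eqref{hull}, so $\Rh$ is nondecreasing. Therefore
$\Rh(Y)-\Rh(Y')\le\Rh(|Y-Y'|)\le\Rl(|Y-Y'|)\le(1+\lambda)\|Y-Y'\|_p$.

(ii) The convex function $G_Y$ has right derivative $1-\lambda\beta(Y)$ at $\E Y$.

(iii) For $t=E_Y(\tau)$ we have $t\ge\tau$ and thus
$(\max\{Y,\tau\}-t)_+=(Y-t)_+$. This proves the identity. If $\lambda\beta(Y)>1$, then
$G_Y$ is strictly decreasing on some interval $[\E Y,\E Y+\delta]$. The function
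$E_Y$ is continuous and nondecreasing, with limits $\E Y$ and $\infty$. Choose
rational $\tau_0,\tau_1$ with $E_Y(\tau_0)<\E Y+\delta/2<E_Y(\tau_1)<\E Y+\delta$.
\end{proof}

\begin{thm}[The critical weight]\label{ThCritical}
Let $\mu$ have a density and satisfy A3.
\begin{itemize}
\item[(i)] $1<\Lambda_p(\mu)<\infty$.
\item[(ii)] The objective of \eqref{general} is convex for all data satisfying A1
and A2 if and only if $\lambda\le\Lambda_p(\mu)$.
\item[(iii)] Assume A1--A4, and let $\kappa$ be a modulus of $\QE$ on $V$. For
$\lambda<\Lambda_p(\mu)$ the function $Q_\lambda$ is strongly convex on $V$ with modulus
$(1-\lambda/\Lambda_p(\mu))\,\kappa$.
\end{itemize}
\end{thm}

For $p=\lambda=1$, parts (i) and (iii) give strong convexity of $Q_{D_+}$ without the
two further assumptions in the arXiv version of \cite{CSS}, namely that $q\ge0$ and
that $0$ is not a vertex of $M_D$. The fraction of $\kappa$ that is retained does not
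depend on the recourse data.

\begin{proof}
(i) A nonconstant linear $f$ has $\beta(f(z))>0$, so $\Lambda_p(\mu)<\infty$.
For the lower bound consider the increasing sequence of convex sets
\[
Z_k:=\{\E[\zeta z]\mid 0\le\zeta\le k,\ \E\zeta=1\},\qquad k\in\mathbb N.
\]
Their union contains the $\mu$-barycenter of each ball of positive measure, so its
closure contains the support of $\mu$. Boundaries of convex sets are null sets. Hence
$\mu(\operatorname{int}Z_k)>0$ for some $k$, and there are $a$ and $\delta>0$ with
$B_{2\delta}(a)\subset Z_k$ and $m:=\mu(B_\delta(a))>0$.

Let $f$ be convex with $f(z)\in L^p$ nonconstant. We may assume $\E f(z)=0$ and
$\E|f(z)|=1$. Jensen's inequality gives $f\le k$ on $Z_k$. There is also a point
$a'\in B_\delta(a)$ with $f(a')\ge-1/m$. Any subgradient at $a'$ therefore has norm at
most $(k+1/m)/\delta$. It follows that $f\ge-c(1+\|\cdot\|)$ on $\R^s$, with $c$
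depending only on $\mu$. Thus
\[
\tfrac12=\E(-f(z))_+\le c\int_{\{f<0\}}(1+\|z\|)\,\mu(\mathrm dz).
\]
By absolute continuity of the integral, $\mu(f<0)\ge\varepsilon$ for some
$\varepsilon>0$ independent of $f$. H\"older's inequality in \eqref{beta} yields
$\beta(f(z))\le\mu(f>0)^{1/p}\le(1-\varepsilon)^{1/p}$.

(ii) Let $\lambda\le\Lambda_p(\mu)$. The cost $\varphi(b+Cz-Tx)$ is convex in $z$, so by
Lemma~\ref{LemHull}(ii) we may replace $\Rl$ by $\Rh$. The cost is also convex in $x$, so
the objective is convex by Lemma~\ref{LemHull}(i).

Let $\lambda>\Lambda_p(\mu)$. Then $\Rh(f(z))<\Rl(f(z))$ for some convex $f$, and this
inequality persists under small perturbations in $L^p$. The function $f$ is an
increasing limit of maxima of finitely many affine functions, and the limit holds in
$L^p(\mu)$ by dominated convergence. We may therefore assume
\begin{equation}\label{poly}
Y=f(z)=\max_{j\le k}\,(a_j^\top z+b_j)\quad\text{with rational }a_j,b_j,
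\qquad\lambda\beta(Y)>1.
\end{equation}
Take $\varphi(t)=\max\{0,t_1,\dots,t_k\}$, for which $M_D$ is a simplex, and the
right-hand side $t_j=a_j^\top z+b_j-x$ with $x\in\R$. For $h=1$ the objective is
$x+\Rl((Y-x)_+)=F_Y(x)$. It has the finite limit $\Rl(Y)$ as $x\to-\infty$. If it were
convex it would be nondecreasing, contrary to Lemma~\ref{LemHull}(iii).

(iii) For $0\le\lambda<\lambda'$ we have
\begin{equation}\label{mix}
Q_\lambda=\Big(1-\frac\lambda{\lambda'}\Big)\QE+\frac\lambda{\lambda'}\,Q_{\lambda'}.
\end{equation}
Take $\lambda'=\Lambda_p(\mu)$ and use (ii).
\end{proof}

\subsection{Gaussian, log-concave and uniform distributions}

In each of the cases (G), (L) and (U) we write
\[
\lambda^*:=1/\beta(\xi).
\]
By \eqref{beta} this is an explicit expression in one-dimensional integrals. With
$e_s:=(1+1/s)^{s+1}$, the two most common orders give the following values.
\begin{center}
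\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
 & $p=1$ & $p=2$\\ \hline
(G) Gaussian & $2$ & $\sqrt\pi\approx1.772$\\
(L) log-concave & $e/(e-1)\approx1.582$ & $\sqrt{e(e-2)}\approx1.397$\\
(U) uniform on $K\subset\R^s$ & $\big(1-(\frac s{s+1})^s\big)^{-1}$ &
$\sqrt{\frac s{s+2}\,e_s(e_s-2)}$
\end{tabular}
\end{center}

\begin{thm}[Values of the critical weight]\label{ThValues}
In the cases (G) and (U) we have $\Lambda_p(\mu)=\lambda^*$. In the case (L) we have
$\Lambda_p(\mu)\ge\lambda^*$, with equality if some component of $z$ is exponentially
distributed.
\end{thm}

The proof rests on two lemmas. The first is a standard consequence of \eqref{BM}; see
\cite{Valettas} for the Gaussian case. For $p=1$ the lemmas together reproduce
Kwapie\'n's theorem that the median of a convex function of a Gaussian vector is at most
its mean \cite{Kwapien}, and the Jensen argument for Gr\"unbaum-type inequalities
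\cite{Fradelizi}. For $p>1$ we add a single-crossing argument of the kind used in
reliability theory \cite{BP}.

\begin{lem}\label{LemQuantile}
If $\mu$ is $\xi$-concave and $f:\R^s\to\R$ is convex, then $f(z)$ has the distribution
of $\psi(\xi)$ for a convex nondecreasing function $\psi:J\to\R$.
\end{lem}

\begin{proof}
Put $\psi(u):=\min\{t\mid\mu(f\le t)\ge H(u)\}$. This function is nondecreasing. Since
$H(\xi)$ is uniform on $(0,1)$, the variable $\psi(\xi)$ has the distribution of $f(z)$.
Apply \eqref{BM} to $A_i=\{f\le\psi(u_i)\}$. On $(1-\alpha)A_0+\alpha A_1$ we have
$f\le(1-\alpha)\psi(u_0)+\alpha\psi(u_1)$. This number is therefore at least
$\psi((1-\alpha)u_0+\alpha u_1)$.
\end{proof}

\begin{lem}\label{LemSkew}
Let $\xi$ be a reference variable, and let $\psi:J\to\R$ be convex and nondecreasing
with $\psi(\xi)\in L^p$. Then $\beta(\psi(\xi))\le\beta(\xi)$. Equality holds only if
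$\psi$ is affine with positive slope.
\end{lem}

\begin{proof}
Since $\beta(\xi)>0$, we may assume that $Y:=\psi(\xi)$ is nonconstant. Then
$\inf\psi<\E Y<\sup\psi$, so $\psi(c)=\E Y$ for some $c\in J$. By convexity $\psi$ is
strictly increasing to the right of $c$. Jensen's inequality gives
$\psi(\E\xi)\le\psi(c)$ and hence $\E\xi\le c$. If $\E\xi=c$, then Jensen's inequality
is an equality and $\psi$ is affine. It thus suffices to show
\begin{equation}\label{twosteps}
\beta(Y)\le-N_\xi'(c)\le-N_\xi'(\E\xi)=\beta(\xi),
\end{equation}
with the second inequality strict if $c>\E\xi$.

The second inequality and its strictness hold because $N_\xi$ is strictly convex on
$J$. For $p=1$ this follows from $N_\xi'=H-1$. For $p>1$ it follows from the equality
case of Minkowski's inequality, since $(\xi-t)_+$ and $(\xi-t')_+$ are not
proportional for distinct $t,t'\in J$.

For $p=1$ both sides of the first inequality equal $\Prob(\xi>c)$. Let $p>1$, and put
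$S:=(\xi-c)_+$ and $\chi(v):=\psi(c+v)-\psi(c)$ for $v\ge0$ with $c+v\in J$. Then
$(Y-\E Y)_+=\chi(S)$. After multiplying $\psi$ by a positive constant we may assume
$\E\chi(S)^{p-1}=\E S^{p-1}$. This excludes that $\chi(v)<v$ for all $v>0$. As
$\chi(v)/v$ is nondecreasing, there is a finite $v_0\ge0$ with
$(v-v_0)(\chi(v)-v)\ge0$ for all $v$. Convexity of $w\mapsto w^{p/(p-1)}$ now gives
\[
\chi(v)^p-v^p\;\ge\;\frac p{p-1}\,v\,\big(\chi(v)^{p-1}-v^{p-1}\big)
\;\ge\;\frac p{p-1}\,v_0\,\big(\chi(v)^{p-1}-v^{p-1}\big).
\]
Taking expectations yields $\|\chi(S)\|_p\ge\|S\|_p$. By \eqref{beta},
$\beta(Y)\le\E S^{p-1}/\|S\|_p^{p-1}=-N_\xi'(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThValues}]
The two lemmas give $\Lambda_p(\mu)\ge\lambda^*$. For equality we need a convex $f$ such
that $f(z)$ is distributed as a strictly increasing affine image of $\xi$. In case (G)
take $f(z)=z_1$. In case (L) with $z_i$ exponential take $f(z)=-z_i$. In case (U) fix
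$a\in\operatorname{int}K$ and take $f(z)=\min\{\tau\ge0\mid z-a\in\tau(K-a)\}$. Then
$\mu(f\le\tau)=\tau^s$ for $0\le\tau\le1$.
\end{proof}

\subsection{Strong convexity of $Q_\lambda$ at the threshold}

The modulus in Theorem~\ref{ThCritical}(iii) tends to zero as $\lambda$ approaches
the critical weight. Nevertheless, in our three cases strong convexity holds at
$\lambda^*$ itself.

\begin{thm}[Exact range of strong convexity]\label{ThStrong}
Consider one of the cases (G), (L), (U), in any dimension $s$.
\begin{itemize}
\item[(i)] If $0\le\lambda\le\lambda^*$, then A1--A4 imply that $Q_\lambda$ is strongly
convex on $V$.
\item[(ii)] If $\lambda>\lambda^*$, there are $\mu$ of the given type and $W,q,V$
satisfying A1--A4 and $q\ge0$ for which $Q_\lambda$ is not convex on $V$. In case (G) the
distribution $\mu$ can be prescribed.
\end{itemize}
\end{thm}

The idea behind (i) is as follows. The identity \eqref{mix} leaves some curvature
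unless $Y_x$ is extremal in Lemma~\ref{LemSkew}. Extremality forces the sublevel sets
of $\varphi$ to give equality in \eqref{BM}. The kink of $\varphi$ at the origin prevents
this, except when $\mu$ is uniform on a translate of one of these sublevel sets. That
exception can be handled by direct computation.

\begin{proof}
(i) By Theorems~\ref{ThCritical} and \ref{ThValues} only $\lambda=\lambda^*$ remains. It
suffices to prove strong convexity near a given point of $\operatorname{cl}V$. After a
translation of $\mu$ and $V$ this point is $0$. The density is at least $r$ almost
everywhere on $B_\rho(0)$. Hence $Y_0$ is nonconstant, and $\QE$ is strongly convex on
$B_{\rho/2}(0)$ by Theorem~\ref{ThSchultz}.

\smallskip
\emph{Case 1: $\beta(Y_0)<\beta(\xi)$.} Since $\E Y_0>\inf\varphi$, the set
$\{\varphi=\E Y_0\}$ is the boundary of a convex set and has measure zero. By
\eqref{beta} and dominated convergence, $x\mapsto\beta(Y_x)$ is continuous at $0$.
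So there is $\lambda'>\lambda^*$ with $\lambda'\beta(Y_x)\le1$ on a ball around $0$. By
Lemma~\ref{LemHull} the function $Q_{\lambda'}$ is convex on this ball, and \eqref{mix}
gives the claim.

\smallskip
\emph{Case 2: $\beta(Y_0)=\beta(\xi)$.} By Lemmas~\ref{LemQuantile} and \ref{LemSkew},
$Y_0$ is distributed as $\sigma(\xi-u_0)$ for some $\sigma>0$ and $u_0\in\R$. The sets
$A_t:=\{\varphi\le t\}$ thus satisfy $\mu(A_t)=H(u_0+t/\sigma)$.

We first show $\varphi\ge0$. Otherwise the sublinear function $\varphi$ takes both signs
in every ball around $0$. Then $0<\mu(A_0)<1$, so $u_0\in J$. Fix $t>0$ with
$u_0\pm t/\sigma\in J$ and put $A^*:=\frac12(A_{-t}+A_t)$. We have $A^*\subset A_0$ by
convexity and $\mu(A^*)\ge H(u_0)=\mu(A_0)$ by \eqref{BM}. Hence
\begin{equation}\label{null}
\mu(A_0\setminus A^*)=0.
\end{equation}
By A2 there are $d$ and $\varepsilon\in(0,1)$ with $(1\pm\varepsilon)d\in M_D$. Then
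$(1+\varepsilon)d^\top w\le t$ for $w\in A_t$ and $(1-\varepsilon)d^\top w\le-t$ for
$w\in A_{-t}$. It follows that
\[
d^\top w\le\frac t2\Big(\frac1{1+\varepsilon}-\frac1{1-\varepsilon}\Big)<0
\qquad\text{for all }w\in A^*.
\]
So $A^*$ misses a ball around $0$. But $A_0$ is a cone with interior points, and its
intersection with this ball has positive measure. This contradicts \eqref{null}.

Thus $\varphi\ge0$, and $\xi$ is bounded below. In the cases (G) and (L) this is
impossible, and the proof of (i) is complete for them.

In case (U) we have $0\in\operatorname{int}K$. The essential infimum of $Y_0$ is $0$, so
$u_0=0$. After scaling $\varphi$ we may assume $\sigma=1$. Then $K\subset A_1$. For
$0<\tau<1$ the convex bodies $\tau K\subset K\cap\tau A_1$ both have measure $\tau^s$ and
so coincide. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $A_1=K$. Consequently
\begin{equation}\label{gauge}
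\Prob(Y_x\le\tau)=\mu(x+\tau K)\le\tau^s\qquad(0<\tau\le1),
\end{equation}
with equality if $x+\tau K\subset K$.

Put $m:=\QE(0)=s/(s+1)$ and
\[
M(x,t):=\E(Y_x-t)_+^p,\qquad P(x):=M(x,\QE(x)).
\]
The convex functions $\QE$ and $M$ are continuously differentiable, the latter for $t>0$.
Indeed, at each such point their integrands are differentiable for almost every $z$. By
\eqref{gauge} the point $x=0$ minimizes both $\QE$ and $M(\cdot,m)$. Therefore
\begin{equation}\label{flat}
P(0)>0,\qquad\nabla P(0)=0.
\end{equation}
For $(x,t)$ near $(0,m)$, equality holds in \eqref{gauge} for all $\tau\le t$. This gives
\[
\E(Y_x-t)_+=\QE(x)-t+\E(t-Y_x)_+=\QE(x)-t+\frac{t^{s+1}}{s+1}.
\]
We deduce that $M(x,t)-c_0\QE(x)$ is convex near $(0,m)$ for some $c_0>0$. For $p=1$
take $c_0=1$. For $p>1$ write
\[
M(x,t)=p(p-1)\int_0^\infty v^{p-2}\,\E(Y_x-t-v)_+\,\mathrm dv .
\]
Use the preceding formula for $v$ in a small interval $(0,\delta)$ and joint convexity of
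the integrand for $v\ge\delta$. This gives the assertion with $c_0=p\delta^{p-1}$.

Now let $x,x'$ be close to $0$, and put $\bar x:=\frac12(x+x')$ and
$\bar t:=\frac12(\QE(x)+\QE(x'))$. Below, $c_1,c_2,c_3$ are positive constants independent
of $x,x'$. Strong convexity of $\QE$ yields
\[
M(\bar x,\bar t)\le\tfrac12\big(P(x)+P(x')\big)-c_1\|x-x'\|^2.
\]
The function $w\mapsto w^{1/p}$ is smooth with positive derivative near $P(0)$. Hence
\[
M(\bar x,\bar t)^{1/p}\le\tfrac12\big(P(x)^{1/p}+P(x')^{1/p}\big)
+c_2\big(P(x)-P(x')\big)^2-2c_3\|x-x'\|^2.
\]
By \eqref{flat} the middle term is at most $c_3\|x-x'\|^2$ on a sufficiently small ball.
Since $\bar t\ge\QE(\bar x)$ and $\lambda\beta(Y_{\bar x})\le1$, Lemma~\ref{LemHull}(ii) gives
\[
Q_\lambda(\bar x)\le\bar t+\lambda M(\bar x,\bar t)^{1/p}
\le\tfrac12\big(Q_\lambda(x)+Q_\lambda(x')\big)-\lambda c_3\|x-x'\|^2 .
\]
This is strong convexity near $0$.

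\smallskip
(ii) We first show that $F_\xi=G_\xi\circ E_\xi$ is not convex on $J$. Since $E_\xi'=H$,
the function $F_\xi$ is Lipschitz on $(-\infty,\tau]$ with constant $(1+\lambda)H(\tau)$.
This constant tends to $0$ as $\tau\downarrow\inf J$. So if $F_\xi$ were convex on $J$, it
would be nondecreasing there. However, $E_\xi$ is strictly increasing on $J$ with limit
$\E\xi$ at $\inf J$, and $G_\xi$ is strictly decreasing just to the right of $\E\xi$
because $\lambda\beta(\xi)>1$. Thus $F_\xi$ is strictly decreasing near $\inf J$.
We can therefore fix a bounded open interval $I$ with closure in $J$ on which
\[
g(\tau):=\Rl\big((\xi-\tau)_+\big)=F_\xi(\tau)-\tau
\]
is not convex. Put $V:=I^s$.

In case (U) take $K=[0,1]^s$ and $\varphi(t)=\max\{0,t_1,\dots,t_s\}$. Since
$\max_iz_i$ is distributed as $\xi$, we get $Q_\lambda(\tau,\dots,\tau)=g(\tau)$.

In the cases (G) and (L) let the components of $z$ be independent copies of $\xi$, and
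take the simple recourse function $\varphi(t)=(t_1)_++\varepsilon\|t\|_1$. As
$\varepsilon\downarrow0$, the functions $Q_\lambda(x)$ converge pointwise to $g(x_1)$. They are
thus nonconvex on $V$ for small $\varepsilon>0$. The limit involves only the law of $z_1$.
After an affine change of $I$ the argument therefore applies to every nondegenerate
Gaussian $\mu$. In all these examples A1--A4 and $q\ge0$ hold.
\end{proof}

\subsection{Hardness above the threshold}

Ahmed \cite{Ahmed} proved that mean-variance stochastic programs are NP-hard. For
the semideviation, hardness sets in as soon as the critical weight is exceeded, even if
the distribution is fixed in advance.

\begin{thm}[Hardness]\label{ThHard}
Let $\mu$ have a density and satisfy A3, and fix $\lambda>\Lambda_p(\mu)$. There are
$\varepsilon,L>0$ such that it is NP-hard to compute the optimal value of
\eqref{general} up to an additive error $\varepsilon$. This holds for rational data
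with A1, A2, $q\ge0$, $h=0$, a polytope $X$, and a cost that is $L$-Lipschitz in $z$.
\end{thm}

\begin{proof}
Fix $Y$ as in \eqref{poly} and $\tau_0<\tau_1$ as in Lemma~\ref{LemHull}(iii). Consider a
3-SAT formula in $n$ variables with three distinct variables in each clause. Represent
its literals by $\pm x_i$. Let $X$ consist of all $x\in[-1,1]^n$ for which the three
literals of each clause sum to at least $-1$. Note that $0\in X$.

A satisfying assignment gives a point of $X$ with $\|x\|_1=n$. Suppose the formula is
unsatisfiable and let $x\in X$. The signs of $x$, with zeros assigned arbitrarily,
violate some clause. The three numbers $|x_i|$ of this clause sum to at most $1$, so
$\|x\|_1\le n-2$.

On $\R^k\times\R^n$ let $\varphi(t',t''):=\max\{t_1',\dots,t_k',\|t''\|_1\}$. This is the
support function of the full-dimensional polytope
\[
M_D=\Big\{(d',d'')\;\Big|\;d'\ge0,\ \ \pm d_i''+\sum_jd_j'\le1\ \ (i=1,\dots,n)\Big\}.
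\]
It thus comes from data of polynomial size with A1, A2 and $q\ge0$. Put
$\ell:=\tau_1-\tau_0$ and $c:=\tau_1-\ell n$, and choose the right-hand side
$t_j'=a_j^\top z+b_j-c$, $t''=-\ell x$. The cost equals $\max\{Y,c+\ell\|x\|_1\}-c$. It
is Lipschitz in $z$ with constant $L:=\max_j\|a_j\|$, and the objective is
\[
F_Y\big(\tau_1-\ell(n-\|x\|_1)\big)-c .
\]
By Lemma~\ref{LemHull}(iii) the optimal value is $F_Y(\tau_1)-c$ if the formula is
satisfiable, and at least $F_Y(\tau_0)-c$ otherwise. The numbers
$F_Y(\tau_1)<F_Y(\tau_0)$ do not depend on the formula. Take
$\varepsilon:=\frac13(F_Y(\tau_0)-F_Y(\tau_1))$.
\end{proof}

\section{Conclusion}\label{SecConclusion}

For $\lambda>1$, replacing $\mu$ by an approximation $\nu$ may destroy convexity, since
$\Lambda_p(\nu)$ can be smaller than $\lambda$. This is avoided by passing to $\Rh$ first,
which leaves the true problem unchanged if $\lambda\le\Lambda_p(\mu)$. Let
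$\widehat Q^\nu_\lambda(x)$ denote $\Rh(\varphi(z-x))$ for $z$ distributed according to
$\nu$, and let $W_p$ be the Wasserstein distance of order $p$. The quadratic growth
argument of \cite{CSS,RS} then applies on the enlarged range of weights.

\begin{prop}[Quantitative stability]\label{PropStab}
Assume the hypotheses of Theorem~\ref{ThCritical}(iii) or of
Theorem~\ref{ThStrong}(i). Let $\kappa_\lambda$ be a modulus of $Q_\lambda$ on $V$, let
$L$ be a Lipschitz constant of $\varphi$, and let $x_\mu$ minimize
$h^\top x+Q_\lambda(x)$ on a compact convex set $X\subset V$. For each $\nu$ with
finite $p$-th moments, the function $h^\top x+\widehat Q^\nu_\lambda(x)$ is convex, and
each of its minimizers $x_\nu$ on $X$ satisfies
\[
\|x_\nu-x_\mu\|\le2\Big(\frac{(1+\lambda)L}{\kappa_\lambda}\,W_p(\mu,\nu)\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
Lemma~\ref{LemHull} gives convexity and $\widehat Q^\mu_\lambda=Q_\lambda$. Applied to
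an optimal coupling of $\mu$ and $\nu$, it also gives
\begin{equation}\label{uniform}
\sup_x|\widehat Q^\nu_\lambda(x)-Q_\lambda(x)|\le\Delta:=(1+\lambda)L\,W_p(\mu,\nu).
\end{equation}
So $x_\nu$ is $2\Delta$-optimal for the true problem. Strong convexity implies
$\frac{\kappa_\lambda}2\|x_\nu-x_\mu\|^2\le2\Delta$.
\end{proof}

\begin{remark}
The estimate \eqref{uniform} holds equally for the general model with costs that are
$L$-Lipschitz in $z$. Let $p=1$, let $\lambda\le\Lambda_1(\mu)$ be rational, and fix
$\varepsilon,L>0$. Choose $\nu=\sum_i\nu_i\delta_{z^i}$ with finitely many rational atoms and
weights such that $(1+\lambda)L\,W_1(\mu,\nu)\le\varepsilon$. For a polytope $X$, the optimal
value of \eqref{general} is then within $\varepsilon$ of that of the linear program
\begin{align*}
\min\Big\{h^\top x+t+\lambda\sum_i\nu_iv_i\;\Big|\;\;&t\ge\sum_i\nu_i\,q^\top y_i,\quad
v_i\ge q^\top y_i-t,\quad v_i\ge0,\\[-1ex]
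&Wy_i=b+Cz^i-Tx,\quad y_i\ge0,\quad x\in X\Big\}.
\end{align*}
The task in Theorem~\ref{ThHard} is thus solvable in polynomial time up to the
critical weight. With a single standard normal random variable, it is polynomial at
$\lambda=2$ and NP-hard for every $\lambda>2$.
\end{remark}

\subsection{Future research}

We have not determined $\Lambda_p(\mu)$ for individual log-concave distributions outside
the equality cases of Theorem~\ref{ThValues}, or for heavy-tailed ones. Independent Laplace
components and multivariate Student distributions are natural next cases. A second
question concerns the reduced model. For a fixed non-Gaussian $\mu$ it might remain
convex somewhat beyond $\Lambda_p(\mu)$. The proof of Theorem~\ref{ThStrong}(ii) excludes
this for the uniform distribution on a cube, but leaves it open for the Euclidean ball.

\end{document}
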